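\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Wb}{\bar{W}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{On the Sharp Rate of Endogenous Random Averaging with Symmetric Mean Weights and Independent Initial Opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by gossip and opinion dynamics in which the interactions depend on the opinions, we determine how fast endogenous averaging removes the noise from independent, bounded initial opinions with a common mean. We consider history-dependent random weights on an arbitrary connected graph with $m$ agents. We assume that self-weights are bounded below, that the conditional mean weights are symmetric and, over bounded time windows, comparable on all links, and that correlations between simultaneous updates are suitably restricted. With time $t$ normalized per link, we show that the $p$th moment of the error, averaged over the agents, is $O(t^{-c\log p})$ for $p\geq2$ and $p^2\leq t\leq m$, uniformly over graphs. Consequently, with high probability all agents are close to the mean by time $m^{O(1/\log\log m)}$. On infinite graphs with volume growth at most $r^{c'\log\log r}$, for a small constant $c'$, every opinion converges to the mean almost surely. Examples on trees show that all three results are sharp up to the constants in the exponents.
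\end{abstract}

\section{Introduction}
We consider the dynamics $x(k+1)=W(k+1)x(k)$, where $x(k)$ lists the opinions of $m$ agents and $W(k+1)$ is a random stochastic matrix. Such dynamics underlie distributed computation \cite{Tsi}, gossip algorithms \cite{Boyd}, opinion formation \cite{HK} and social learning \cite{GJ}. In estimation and learning, the initial opinions are independent noisy measurements of a number $\mu$, and one wants to know when the agents will have learned $\mu$.

Much is known when the matrices are \emph{exogenous}, i.e.\ independent of the opinions. Then $x_i(k)$ is, conditionally on the matrices, a weighted sum of independent variables. Elboim, Peres and Peretz \cite{EPP} used this to study pairwise averaging along edges at unit rate, started from bounded i.i.d.\ opinions. On every connected graph, the $p$th moment of the error is $O_p(t^{-p/4})$ for $p\geq 2$ and $t\leq m^2$, and approximate consensus takes time $O(\log^2m)$. On every infinite connected graph of bounded degree, the opinions converge to $\mu$ almost surely. See \cite{EPP0,GV,Zuo} for related results, and \cite{AAAP} for a modified averaging rule that tolerates stubborn agents under a growth condition on the graph.

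Less is known for \emph{endogenous} dynamics, whose matrices depend on the history. Extending results for deterministic and independent chains \cite{HT,TN}, Touri and Langbort \cite{TL} proved almost sure convergence for finitely many agents under a balance condition on conditional expectations. They constructed a Lyapunov function from every convex function, and they left rates of convergence and distributed learning for future work. The weighted-sum argument is not available here, because the weights may favor exactly those measurements that err in one direction. Bounds that hold for all initial vectors, such as those of \cite{NOOT}, do allow state-dependent weights, but they are of order $m^2$ on a path.

In this work we find the worst-case rate of learning for endogenous dynamics whose conditional mean weights are symmetric and comparable on the links of a fixed graph. Definition~\ref{def:diff} gives the full assumptions, which include a bound on the self-weights and a restriction on correlations. For independent bounded initial opinions, the moment exponent $p/4$ is replaced by $\Theta(\log p)$, and the consensus time $\log^2m$ is replaced by $m^{\Theta(1/\log\log m)}$. Thus learning is faster than any power of $m$ on every graph, but it can be slower than any power of $\log m$. On infinite graphs, almost sure convergence is guaranteed up to volume growth $r^{\Theta(\log\log r)}$ and not beyond. To our knowledge, no subpolynomial bound valid on all graphs was known for endogenous weights.

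Our upper bound borrows the truncations of De Giorgi \cite{DG} and the logarithmic estimate of Nash and Moser \cite{Nash,Moser}. On graphs, these tools are usually combined with volume doubling and a scale-invariant Poincar\'e inequality \cite{Del}. We assume neither. We also need a form of the logarithmic estimate in which the test function depends on the future of the process.

The paper is organized as follows. Section~\ref{sec:mot} describes three motivating models. Section~\ref{sec:main} gives the framework and the main results, which are proved in Section~\ref{sec:proof}. Section~\ref{sec:imp} returns to the models and discusses the assumptions, and Section~\ref{sec:conc} concludes.

\section{Motivation}\label{sec:mot}
In each model below, the agents $[m]=\{1,\ldots,m\}$ are the vertices of a connected undirected graph $G=([m],E)$.

\subsection{Endogenous Gossiping}
In the asymmetric gossip model of \cite{TL}, an ordered pair $(i,j)$ of neighbors is drawn at each time, and agent $j$ alone moves a random fraction of the way toward agent $i$. The fraction lies in $[l,h]\subset(0,1)$ and, given the past, is independent of the pair. Suppose that $(i,j)$ and $(j,i)$ have the same conditional probability, and that the probabilities of any two edges differ by at most a factor $\kappa$. Otherwise the probabilities may depend on the history in any way. For instance, like-minded neighbors may meet more often.

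\subsection{Random Confidence Levels and Link Failures}
Let $G$ have maximum degree $d$, and let the opinions lie in an interval of length $2$. At each time, the agents draw independent confidence levels from a common law, which gives probability at least $\rho>0$ to $[2,\infty)$. Each directed link works, independently of everything else, with probability $\rho'>0$. Let $\mathcal{N}_i(k)$ consist of the neighbors whose links to $i$ work and whose opinions are within her confidence level. Then
\[
x_i(k+1)=x_i(k)+\frac1{2d}\sum_{j\in\mathcal{N}_i(k)}(x_j(k)-x_i(k))
\]
is a fixed-step variant of the random Hegselmann-Krause models in \cite{TL}.

\subsection{Strategic Scheduling}
Suppose that a platform sees all opinions and chooses symmetric weights on the edges of $G$ at each time. It must keep the self-weights above a fixed positive level, and it must give every edge weight at least $\delta$ at least once in any $B$ consecutive steps. For how long can it keep some agent away from the truth?

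\section{Averaging Dynamics for Diffusive Processes}\label{sec:main}
Let $\{\F_k\}$ be a filtration, let $W(k)$ be an $\F_k$-measurable row-stochastic matrix for $k\geq1$, and let $x(0)$ be $\F_0$-measurable. We study
\begin{equation}\label{eq:dyn}
x(k+1)=W(k+1)x(k),\qquad k\geq0.
\end{equation}
\emph{Throughout the paper, the entries of $x(0)$ are independent, have a common mean $\mu$, and satisfy $|x_i(0)-\mu|\leq1$.} No independence between $x(0)$ and the matrices is assumed. We write $\Wb(k+1)=\E[W(k+1)\mid\F_k]$.

\begin{definition}\label{def:diff}
Let $\gamma\in(0,1)$, $\delta\in(0,1]$, $\Lambda\geq1$, and let $B\geq1$ be an integer. The process $\{W(k)\}$ is \emph{diffusive} on a connected graph $G$ if the following hold almost surely.
\begin{itemize}
\item[(A1)] For all $k\geq1$ we have $W_{ii}(k)\geq\gamma$, and $W_{ij}(k)=0$ whenever $i\neq j$ are not neighbors.
\item[(A2)] For all $k\geq0$ and all neighbors $i,j$,
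\[
\Wb_{ij}(k+1)=\Wb_{ji}(k+1)\leq\Lambda\delta,\qquad
\E\Big[\sum_{l=1}^{B}W_{ij}(k+l)\,\Big|\,\F_k\Big]\geq\delta.
\]
\item[(A3)] One of the following holds for all $k\geq0$:
\begin{enumerate}[(i)]
\item $W(k+1)$ is symmetric, with off-diagonal entries at most $\Lambda\delta$;
\item the rows of $W(k+1)$ are conditionally independent given $\F_k$;
\item at most two rows of $W(k+1)$ differ from the corresponding rows of the identity.
\end{enumerate}
\end{itemize}
\end{definition}

The parameter $\delta$ sets the time scale, and $\delta k$ is the time normalized per link. Our first main result bounds all moments of the error, uniformly over graphs.

\begin{theorem}\label{thm:upper}
There are $c\in(0,1]$ and $C<\infty$, depending only on $\gamma,\Lambda,B$, with the following property. For every diffusive process on a connected graph with $m$ agents, every $p\geq2$, and every $k$ such that $\tau=\min\{\delta k,m\}\geq p^2$,
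\[
\frac1m\sum_{i=1}^m\E|x_i(k)-\mu|^p\leq C\tau^{-c\log p}.
\]
\end{theorem}

For $p=2$, this says that a typical agent in a large society learns $\mu$ to a given accuracy in a normalized time that does not depend on the society. Letting $p$ grow controls all agents at once.

\begin{corollary}\label{cor:time}
There is $m_0=m_0(\gamma,\Lambda,B)$ such that, for every diffusive process with $m\geq m_0$ agents, with probability at least $1-1/m$,
\[
\max_i|x_i(k)-\mu|\leq e^{-\sqrt{\log m}}\qquad\text{for all }k\geq\delta^{-1}m^{8/(c\log\log m)}.
\]
\end{corollary}

Definition~\ref{def:diff}, with alternative (i) or (ii), also makes sense on an infinite, connected, locally finite graph. Let $v_i(r)$ be the number of agents within distance $r$ of agent $i$.

\begin{corollary}\label{cor:inf}
Consider a diffusive process on such an infinite graph, and fix an agent $o$. If $v_o(r)\leq r^{(c/8)\log\log r}$ for all large $r$, then $x_i(k)\to\mu$ almost surely for every $i$. If $v_o(r)=O(r^d)$, then for every $i$, almost surely $|x_i(k)-\mu|\leq k^{-\exp(-(d+3)/c)}$ for all large $k$.
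\end{corollary}

Our second main result shows that the orders of the three exponents cannot be improved. This is so even if the weights vary by an arbitrarily small fixed factor and depend on the opinions only once.

\begin{theorem}\label{thm:lower}
For every $\Lambda>1$ there are $\delta,\epsilon,c_*,C_*>0$ for which the examples below exist. In each of them, $G$ is a tree of maximum degree three, the $x_i(0)$ are uniform on $\{-1,1\}$, and $\{W(k)\}$ is diffusive with $\gamma=1/2$ and $B=1$. All matrices are symmetric, $W(1)$ is a function of $x(0)$, and $W(2),W(3),\ldots$ are deterministic.
\begin{enumerate}[a.]
\item For every $p\geq2$ there are arbitrarily large $k$ and examples with $m\geq k$ agents such that $\frac1m\sum_i\E|x_i(k)|^p\geq(\delta k)^{-C_*\log p}$.
\item For every large $m$ there are an example with $m$ agents and a time $k\geq m^{c_*/\log\log m}$ such that $\max_ix_i(k)-\min_ix_i(k)\geq\epsilon$ with probability tending to one as $m\to\infty$.
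\item There is an infinite example with an agent $o$ such that $v_o(r)\leq r^{C_*\log\log r}$ for all large $r$ and, almost surely, $x_o(k)$ does not converge.
\end{enumerate}
\end{theorem}

\section{Proofs of the Main Theorems}\label{sec:proof}
\subsection{The Upper Bound}
We may assume $\mu=0$, so that $|x_i(k)|\leq1$. Scalar functions act on vectors entrywise, $z_+=\max\{z,0\}$, and $\|\cdot\|$ is the Euclidean norm. Let
\[
\D(f)=\sum_{\{i,j\}\in E}(f_i-f_j)^2.
\]
A \emph{solution from time $s$} is a process $\{y(k)\}_{k\geq s}$ that obeys \eqref{eq:dyn}, with the same matrices as $x$, and starts from a bounded $\F_s$-measurable vector $y(s)$. Constant vectors are solutions. Since $\Wb(k+1)$ is doubly stochastic, Jensen's inequality gives
\begin{equation}\label{eq:convex}
\E\sum_ig(y_i(k+1))\leq\E\sum_ig(y_i(k))
\end{equation}
for every solution and every convex $g$. This is the form that the Lyapunov functions of \cite{TN,TL} take in our setting. We first quantify the decrease for truncated squares.

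\begin{lemma}\label{lem:energy}
Let $a\geq0$ and $\phi(k)=(x(k)-a)_+$. Then
\[
\E\|\phi(k)\|^2-\E\|\phi(k+B)\|^2\geq\frac{\gamma\delta}{9B^2}\,\E\D(\phi(k)).
\]
\end{lemma}
\begin{proof}
Put $Q_l(f)=\sum_{i,j}W_{ij}(l+1)(f_i-f_j)^2$ and $d_l=\E\|\phi(l)\|^2-\E\|\phi(l+1)\|^2$. Write $W=W(l+1)$ and $\phi=\phi(l)$. The identity
\[
(W\phi)_i^2=\sum_jW_{ij}\phi_j^2-\sum_{j<j'}W_{ij}W_{ij'}(\phi_j-\phi_{j'})^2
\]
and (A1) give $\E\|W\phi\|^2\leq\E\|\phi\|^2-\gamma\E Q_l(\phi)$. Since $0\leq\phi(l+1)\leq W\phi$, we also have $\|W\phi-\phi(l+1)\|^2\leq\|W\phi\|^2-\|\phi(l+1)\|^2$. Hence
\[
d_l\geq\gamma\,\E Q_l(\phi)+\E\|W\phi-\phi(l+1)\|^2.
\]
As $\|W\phi-\phi\|^2\leq Q_l(\phi)$, it follows that $\E\|\phi(l+1)-\phi(l)\|^2\leq2d_l/\gamma$.

Let $d=\sum_{l=k}^{k+B-1}d_l$. Then $\E\|\phi(l)-\phi(k)\|^2\leq2Bd/\gamma$ for $k\leq l\leq k+B$. Moreover, $\E Q_l(f)\leq4\E\|f\|^2$ for $\F_l$-measurable $f$. Using (A2),
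\[
2\delta\,\E\D(\phi(k))\leq\sum_{l=k}^{k+B-1}\E Q_l(\phi(k))
\leq\sum_{l=k}^{k+B-1}\Big(2\E Q_l(\phi(l))+8\E\|\phi(l)-\phi(k)\|^2\Big)\leq\frac{18B^2d}{\gamma}.\qedhere
\]
\end{proof}

We will select agents according to their opinions at a late time and then examine their earlier opinions. The next definition allows this.

\begin{definition}
A \emph{test vector} is any random vector $f\in[0,1]^m$ with $V=\E\|f\|^2>0$. It may depend on the entire process. We put $D=\E\D(f)$ and, for a bounded random vector $Y$,
\[
\av{Y}=\frac1V\,\E\sum_if_i^2Y_i.
\]
\end{definition}

Note that $\av{\cdot}$ is an expectation under a probability measure on pairs (outcome, agent). A test vector that varies slowly along $G$ cannot pick out much noise.

\begin{lemma}\label{lem:noise}
Let $f$ be a test vector, let $b\in[m]$ satisfy $b^4D\leq V$, and put
\[
\xi=\frac{7\log(mb/V)+2}{b}.
\]
If $Y$ is a bounded random vector with $\E\exp(\sum_{i\in S}Y_i)\leq1$ for every $S\subseteq[m]$, then $\av{Y}\leq\xi$.
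\end{lemma}
\begin{proof}
We use a standard partition of a rooted spanning tree of $G$. While more than $3b$ vertices remain, take a deepest vertex with at least $b$ proper descendants. The subtree of each of its children has at most $b$ vertices. Collect such subtrees until their union has at least $b$ vertices, declare this union a block, and delete it. It has fewer than $2b$ vertices. The vertices that remain at the end form the last block. Every block has between $b$ and $3b$ vertices and is contained in a subtree with at most $3b$ edges, and these subtrees are edge-disjoint.

For a block $S$, let $f_S=\min_{i\in S}f_i$ and $Y_S=\sum_{i\in S}Y_i$. The Cauchy-Schwarz inequality along the subtrees gives $\sum_S\sum_{i\in S}(f_i-f_S)^2\leq9b^2\D(f)$. Therefore
\[
\sum_Sf_S^2\leq\frac{\|f\|^2}{b},\qquad
\sum_S\sum_{i\in S}(f_i^2-f_S^2)\leq6b\,\|f\|\sqrt{\D(f)}.
\]
Now write
\[
\sum_if_i^2Y_i=\sum_Sf_S^2Y_S+\sum_S\sum_{i\in S}(f_i^2-f_S^2)Y_i.
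\]
All coefficients on the right lie in $[0,1]$. Let $\lambda=\log(mb/V)\geq0$. Each of the at most $2m$ variables $Z\in\{Y_S\}\cup\{Y_i\}$ satisfies $Z\leq\lambda+(Z-\lambda)_+$ and $\E(Z-\lambda)_+\leq\E e^{Z-\lambda}\leq e^{-\lambda}$. Thus
\[
V\av{Y}\leq\lambda\big(V/b+6b\sqrt{VD}\big)+2me^{-\lambda}\leq V\xi.\qedhere
\]
\end{proof}

The next lemma is the logarithmic estimate. It is the only place where (A3) is used.

\begin{lemma}\label{lem:log}
There is $C_1=C_1(\gamma,\Lambda)\geq1$ with the following property. Let $f$ and $\xi$ be as in Lemma~\ref{lem:noise}. Let $u$ be a solution from time $s$ whose initial entries lie between two positive constants. Then, for $t\geq s$,
\[
\av{\log u(s)-\log u(t)}\leq C_1\Big(\frac{\delta(t-s)D}{V}+\xi\Big).
\]
\end{lemma}
\begin{proof}
We first find $\theta=\theta(\gamma)>0$ such that the function
\[
h(r)=\frac{(\gamma+(1-\gamma)r)^{-\theta}-1}{1-\gamma}
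\]
satisfies
\begin{equation}\label{eq:pair}
y^2h(r)+z^2h(1/r)\leq\frac{(y-z)^2}{1-\gamma}\qquad\text{for all }r>0\text{ and all real }y,z.
\end{equation}
Since $h(1)=0$, by symmetry it is enough to consider $r>1$. Let $\alpha=\log(\gamma+(1-\gamma)r)$ and $\beta=-\log(\gamma+(1-\gamma)/r)$. Both are positive, and
\[
\alpha-\beta=\log\big(1+\gamma(1-\gamma)(r-1)^2/r\big)>0.
\]
So $1/\beta-1/\alpha$ is a positive continuous function of $r$. It tends to $\gamma/(1-\gamma)$ as $r\downarrow1$ and to $1/\log(1/\gamma)$ as $r\to\infty$. Its infimum is therefore positive, and we call it $3\theta$.

Put $P=e^{\theta\beta}-1$ and $Q=1-e^{-\theta\alpha}$. We have $1/P\geq1/(\theta\beta)-1$ and $1/Q\leq1/(\theta\alpha)+1$, so $1/P\geq1/Q+1$. By the Cauchy-Schwarz inequality,
\[
z^2\leq\big(Qy^2+(z-y)^2\big)(1/Q+1)\leq\big(Qy^2+(z-y)^2\big)/P,
\]
which is \eqref{eq:pair}.

Fix $k\geq s$. Let $A=W(k+1)$ in case (i) of (A3), and $A=\Wb(k+1)$ in the other cases. Define
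\[
r_{ij}=\frac{u_j(k)}{u_i(k)},\qquad H_i(k)=\sum_{j\neq i}A_{ij}h(r_{ij}),\qquad R_i=\Big(\frac{u_i(k)}{u_i(k+1)}\Big)^{\theta/2}.
\]
The matrix $A$ is symmetric, with off-diagonal entries at most $\Lambda\delta$. So \eqref{eq:pair} gives, along every sample path,
\begin{equation}\label{eq:H}
\sum_if_i^2H_i(k)\leq\frac{\Lambda\delta}{1-\gamma}\D(f).
\end{equation}
The matrix $U=(W(k+1)-\gamma I)/(1-\gamma)$ is stochastic, and $u_i(k+1)/u_i(k)=\sum_jU_{ij}(\gamma+(1-\gamma)r_{ij})$. By convexity of $z\mapsto z^{-\theta}$,
\[
R_i^2\leq1+\sum_{j\neq i}W_{ij}(k+1)h(r_{ij}).
\]
We claim that, for every $S\subseteq[m]$,
\begin{equation}\label{eq:super}
\E\Big[\prod_{i\in S}R_ie^{-H_i(k)/2}\,\Big|\,\F_k\Big]\leq1.
\end{equation}
In case (i), every factor is at most one. In the other cases, $H_i(k)$ is $\F_k$-measurable and $\E[R_i^2\mid\F_k]\leq1+H_i(k)$. In case (ii), the factors are conditionally independent and $\E[R_i\mid\F_k]\leq e^{H_i(k)/2}$. In case (iii), at most two of the $R_i$ differ from one, so $\prod_{i\in S}R_i\leq1+\frac12\sum_{i\in S}(R_i^2-1)$. The conditional expectation of the last expression is at most $\exp(\frac12\sum_{i\in S}H_i(k))$. This proves \eqref{eq:super}.

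Iterating \eqref{eq:super} shows that Lemma~\ref{lem:noise} applies to
\[
Y=\frac\theta2\big(\log u(s)-\log u(t)\big)-\frac12\sum_{k=s}^{t-1}H(k).
\]
Together with \eqref{eq:H}, this proves the lemma.
\end{proof}

We now come to the main step. For $\sigma\in\{-1,1\}$, let $N_\sigma(a,k)=\E\|(\sigma x(k)-a)_+\|^2$.

\begin{proposition}\label{prop:tail}
There are $c_0\in(0,1]$ and $p_0$, depending only on $\gamma,\Lambda,B$, with the following property. Let $p_0\leq p\leq m$, $K=c_0\log p$ and $k_0=p/\delta$. Then
\begin{equation}\label{eq:claim}
a^p(1+k/k_0)^KN_\sigma(a,k)\leq2m
\end{equation}
for all $a\in[0,1]$, $0\leq k\leq m/\delta$ and $\sigma\in\{-1,1\}$.
\end{proposition}
\begin{proof}
The strategy is to look at the level $a$ and the time at which \eqref{eq:claim} fails the most. The agents above this level define a slowly varying test vector. We show that these agents already had high opinions at a much earlier time. We then show that this earlier time is too short for a slowly varying average to move away from zero.

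Put $C_2=36B^3C_1/\gamma$ and $c_0=1/(40C_2)$. All estimates below hold when $p_0$ is large enough in terms of $\gamma,\Lambda,B$. In particular, $(1+B/k_0)^K\leq e^{BK/p}\leq2$.

\medskip\noindent\emph{Step 1: the test vector.}
Suppose that the maximum of the left side of \eqref{eq:claim} exceeds $2m$. Since $N_\sigma\leq m$, it is attained at a level $a>0$ and a time $t+B$ with $t\geq0$. Replacing $x$ by $-x$ if necessary, we may assume it is attained at $\sigma=1$. Write
\[
N=N_1(a,t),\qquad \bar t=t+k_0,\qquad \tau=\delta\bar t\in[p,2m].
\]
By \eqref{eq:convex}, the maximum is at most $2a^p(\bar t/k_0)^KN$. Therefore
\begin{equation}\label{eq:max}
N_\sigma(a',s)\leq2N\Big(\frac a{a'}\Big)^p\Big(\frac{\bar t}{s+k_0}\Big)^K\qquad\text{for }a'>0,\ 0\leq s\leq t,\ \sigma=\pm1.
\end{equation}
It also follows that $a^pN\geq m\tau^{-K}$, and hence
\begin{equation}\label{eq:size}
N\geq m\tau^{-K},\qquad a\geq\tau^{-K/p}\geq\tau^{-1/24}.
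\end{equation}
Comparing the times $t$ and $t+B$ gives $N_1(a,t+B)\geq(1+B/\bar t)^{-K}N\geq(1-KB/\bar t)N$. With $\phi=(x(t)-a)_+$, Lemma~\ref{lem:energy} then yields $\E\D(\phi)\leq9B^3KN/(\gamma\tau)$.

Let $\eta=a/\sqrt p$, and take the test vector $f=\min\{\phi/\eta,1\}$. Since $(1+\eta/a)^p\geq2^{\sqrt p}$, inequality \eqref{eq:max} gives $N_1(a+\eta,t)\leq N/4$. As $\phi=\eta f+(x(t)-a-\eta)_+$, the triangle inequality gives $N\leq4\eta^2V$. Consequently,
\[
V\geq m\tau^{-K},\qquad D\leq\frac{\E\D(\phi)}{\eta^2}\leq\frac{36B^3K}{\gamma\tau}V.
\]
Recall that $K\leq\log\tau$ and $\tau\geq p_0$. So Lemma~\ref{lem:noise} applies with $b=\lfloor\tau^{1/5}\rfloor$, and $\xi\leq\tau^{-1/6}$. For solutions $u$ as in Lemma~\ref{lem:log} and $s\leq s'$, we obtain
\begin{equation}\label{eq:log}
\av{\log u(s)-\log u(s')}\leq C_2\Big(\frac{K(s'-s)}{\bar t}+\tau^{-1/6}\Big).
\end{equation}
Also, since $f\leq1$, inequality \eqref{eq:convex} shows that every solution $y$ from time $s$ satisfies
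\begin{equation}\label{eq:l2}
\av{|y(s')|}^2\leq\av{y(s')^2}\leq\E\|y(s)\|^2/V\qquad\text{for }s'\geq s.
\end{equation}

Define the earlier times $s_j=\min\{t,\lfloor\bar t/(16^jp)\rfloor\}$ for $j\geq0$. Since $k_0\geq1$, we have $\bar t/(s_j+k_0)\leq16^jp$. Adding \eqref{eq:max} for the two signs gives
\[
\E\|(|x(s_j)|-a')_+\|^2\leq16\eta^2V(a/a')^p(16^jp)^K.
\]
For large $p$ we have $2^{\sqrt p}\geq16p^K$ and $2^p\geq64(16p)^K$, so
\begin{align}
\E\|(|x(s_0)|-a-\eta)_+\|^2&\leq\eta^2V,\label{eq:T0}\\
\E\|(|x(s_j)|-2^ja)_+\|^2&\leq4^{-j}\eta^2V\qquad(j\geq1).\label{eq:Tj}
\end{align}

\medskip\noindent\emph{Step 2: $\av{x(s_0)}\geq a/5$.}
Let $y$ be the solution from time $s_0$ with $y(s_0)=(x(s_0)-a-\eta)_+$. Then $u=a+2\eta-x+y$ is a solution with
\[
u(s_0)=\eta+(a+\eta-x(s_0))_+\geq\eta.
\]
If $f_i>0$, then $x_i(t)>a$ and so $u_i(t)\leq2\eta+y_i(t)$. By \eqref{eq:l2} and \eqref{eq:T0}, $\av{u(t)}\leq3\eta$. Jensen's inequality and \eqref{eq:log} give
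\[
\av{\log(u(s_0)/\eta)}\leq\log3+C_2(K+1)=\log3+C_2+\tfrac1{40}\log p.
\]
The quantity $\log(u_i(s_0)/\eta)$ is nonnegative, and it is at least $\log(\sqrt p/2)$ when $x_i(s_0)\leq a/2$. Hence $\av{\mathbf 1_{x(s_0)\leq a/2}}\leq1/10$. For every real $z$,
\[
z\geq\frac a2-\frac{5a}2\mathbf 1_{z\leq a/2}-(|z|-2a)_+.
\]
Using \eqref{eq:l2} and \eqref{eq:T0} for the last term, we get $\av{x(s_0)}\geq a/4-\eta\geq a/5$.

\medskip\noindent\emph{Step 3: $\av{x(s_0)}\leq a/10$.}
Let $n$ be the least positive integer with $2^na\geq1$, so that $\sum_{j=1}^n2^ja\leq4$. Redefine $s_n=0$. For $1\leq j\leq n$, write $x=v+y$ as a sum of two solutions from time $s_j$, where $v(s_j)$ is $x(s_j)$ clipped to $[-2^ja,2^ja]$. Then $\av{|y(s)|}\leq2^{-j}\eta$ for all $s\geq s_j$. For $j<n$ this follows from \eqref{eq:l2} and \eqref{eq:Tj}, and for $j=n$ we have $y=0$.

Let $\nu_j=\big(C_2(16^{1-j}K/p+\tau^{-1/6})\big)^{1/2}\leq1/2$. Apply \eqref{eq:log} to $u=1-\nu_jv/(2^ja)$ between the times $s_j$ and $s_{j-1}$. The right side is at most $\nu_j^2$. Since $-z-z^2\leq\log(1-z)\leq-z$ for $|z|\leq1/2$, we obtain $\av{v(s_{j-1})-v(s_j)}\leq2^{j+1}a\nu_j$. Summing over $j$,
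\[
\av{x(s_0)-x(0)}\leq\sum_{j=1}^n\big(2^{j+1}a\nu_j+2^{1-j}\eta\big)\leq8\sqrt{C_2}\big(a\sqrt{K/p}+\tau^{-1/12}\big)+2\eta.
\]
By Hoeffding's lemma, $\E e^{\nu x_i(0)}\leq e^{\nu^2/2}$. Since the initial opinions are independent, Lemma~\ref{lem:noise} applies to $Y=\nu x(0)-\nu^2/2$. With $\nu=\tau^{-1/12}$, it gives $\av{x(0)}\leq2\tau^{-1/12}$. Finally, $\tau^{-1/12}\leq ap^{-1/24}$ by \eqref{eq:size}. Thus $\av{x(s_0)}\leq a/10$ for large $p$, which contradicts Step 2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We bound the $q$th moment when $\tau=\min\{\delta k,m\}\geq q^2$. Enlarge $p_0$ so that $c_0\log p_0\geq6$, and put $q_0=p_0+3$. First let $q\geq q_0$ and $p=q-3$. Proposition~\ref{prop:tail} gives $a^pN_\sigma(a,k)\leq2m(p/\tau)^K$. For $k>m/\delta$, this follows by applying it at time $\lfloor m/\delta\rfloor$ and using \eqref{eq:convex}. For $|z|\leq1$,
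\[
|z|^q=\frac{q(q-1)(q-2)}2\int_0^1a^{p}(|z|-a)_+^2\,da.
\]
Therefore
\[
\frac1m\sum_i\E|x_i(k)|^q\leq2q^3(p/\tau)^K\leq2\tau^{3/2-K/2}\leq2\tau^{-K/4}\leq2\tau^{-(c_0/8)\log q}.
\]
If $2\leq q<q_0$ and $\tau\geq q_0^2$, H\"older's inequality and the case $q=q_0$ give the assertion with $c=c_0/(4q_0)$. In the remaining cases $q$ and $\tau$ are bounded and the moment is at most one, so it suffices to enlarge $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
Let $p=\sqrt{\log m}$, and let $k$ be the first time in the stated range. For large $m$ we have $\tau\geq m^{8/(c\log\log m)}\geq p^2$, so $\sum_i\E|x_i(k)|^p\leq Cm^{-3}$. By Markov's inequality, $\max_i|x_i(k)|$ exceeds $m^{-1/p}=e^{-\sqrt{\log m}}$ with probability at most $Cm^{-2}$. This maximum never increases with time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inf}]
Fix $i$ and $k$. Restrict the process to the ball of radius $k$ around $i$, moving the weights of links that leave the ball to the diagonal. The restricted process is diffusive for the same filtration and parameters. It has at least $k$ agents and the same value of $x_i(k)$. Hence
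\[
\E|x_i(k)|^p\leq Cv_i(k)(\delta k)^{-c\log p}\qquad\text{whenever }p\geq2\text{ and }\delta k\geq p^2.
\]
Also, $v_i(k)\leq v_o(k+\operatorname{dist}(o,i))$. Take $p=\sqrt{\log k}$ under the first growth assumption, and $p=e^{(d+3)/c}$ under the second. In both cases the right side is $O(k^{-3})$, so $|x_i(k)|>k^{-1/p}$ has probability $O(k^{-2})$. The Borel-Cantelli lemma completes the proof.
\end{proof}

\subsection{The Lower Bound}
The first step of the dynamics will create a bias at the branching vertices of a tree. The opinion of the root at time $T$ is the expected value of $x(1)$ at the end of a random walk that runs backward in time. We choose the later weights so that this walk speeds up when it is behind schedule and slows down when it is ahead. It then ends in a thin layer of branching vertices. For other uses of changing weights to steer a walk, see \cite{ABGK}.

Choose $\zeta\in(0,1/4]$ with $(1+2\zeta)/(1-2\zeta)\leq\Lambda$. Let $w=1/10$ and $\delta=(1-2\zeta)w$. All our matrices are symmetric, with edge weights in $[(1-2\zeta)w,(1+2\zeta)w]$. On a tree of maximum degree three, such a process is diffusive with $\gamma=1/2$ and $B=1$.

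A word $d_0d_1\ldots$ in the letters $1$ and $2$ defines a tree with root $o$, in which every vertex at depth $r$ has $d_r$ children. Define $\Delta_{-1}=0$ and $\Delta_r=(\Delta_{r-1}+10)/d_r$. Then
\begin{equation}\label{eq:Delta}
w(d_r\Delta_r-\Delta_{r-1})=1,\qquad\Delta_r\geq5\qquad(r\geq0).
\end{equation}

\begin{definition}
For integers $J,L\geq2$, the \emph{$(J,L)$-funnel} is the word made of stages $J,J-1,\ldots,0$, in this order. For $i\geq1$, stage $i$ consists of $L$ copies of the word $1\cdots12$ of length $2^i$. Stage $0$ consists of $4L$ copies of the word $2$.
\end{definition}

We consider words that begin with one or more funnels, with $J$ strictly increasing and $L$ nondecreasing from one funnel to the next. Fix one of these funnels, and let its stage $0$ occupy the positions $R-2L\leq r<R+2L$. Put
\[
g(r)=\sum_{r\leq l<R}\Delta_l,\qquad T=\lceil g(0)\rceil,\qquad z(r,k)=\frac{g(r)}k-1.
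\]

Each copy in stage $i$ maps $\Delta$ to $(\Delta+10\cdot2^i)/2$. So if $\Delta\leq40\cdot2^i$ just before stage $i$, then $\Delta\leq50\cdot2^i$ during the stage and $\Delta\leq20\cdot2^i$ at its end. By induction, these bounds hold for all stages. The $n$th letter of a copy has $\Delta\geq5n$, so stage $i$ contributes at least $L4^i$ to $g(0)$. In particular, $g(r)\geq L4^{i-1}$ in stage $i\geq1$, and $g(r)\geq L4^J$ before the funnel. It follows that
\begin{equation}\label{eq:funnel}
L4^J\leq T\leq200L4^J,\qquad
\max\{\Delta_{r-1},\Delta_r\}^2\leq10^4\Big(1+\frac{g(r)}L\Big)\quad(0\leq r<R).
\end{equation}

We take $W(2),W(3),\ldots$ deterministic, with weights that depend only on depth and time. We say that they \emph{follow the funnel} if the edges between depths $r$ and $r+1$ have weight $w(1+2z(r,k))$ in $W(k)$ whenever $k>L$ and $|z(r,k)|\leq\zeta$. Weights that are not prescribed in this way are set to $w$. The \emph{target} of the funnel is the set of vertices whose depth lies strictly between $R-2L$ and $R+L$.

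\begin{proposition}\label{prop:funnel}
There are $c_1\in(0,1/2)$ and $L_0$, depending only on $\zeta$, with the following property. Suppose that $L\geq L_0$ and that the weights follow the funnel. Then row $o$ of $W(T)\cdots W(2)$ gives the target a mass $q\geq T^{-\exp(-c_1L)}$.
\end{proposition}
\begin{proof}
Let $X_T=o$, and let $X_{k-1}$ be obtained from $X_k$ by one step with transition matrix $W(k)$. The row in question is the law of $X_1$. Let $Z_k=z(\operatorname{depth}X_k,k)$.

Fix $L<k\leq T$, and condition on $X_k$ having a depth $r$ for which $z=z(r,k)$ satisfies $|z|<\zeta/2$. Then $r<R$, and $\Delta_{r-1},\Delta_r=O(\sqrt{k/L})$ by \eqref{eq:funnel}. Implied constants here are absolute. For large $L$ and $r\geq1$, it follows that $|z(r-1,k)|=|z+\Delta_{r-1}/k|\leq\zeta$. By \eqref{eq:Delta}, the increment $I$ of $g$ in the next step has mean
\[
-wd_r(1+2z)\Delta_r+w\Big(1+2z+\frac{2\Delta_{r-1}}k\Big)\Delta_{r-1}=-1-2z+O(1/L).
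\]
This also holds for $r=0$, as $\Delta_{-1}=0$. Therefore $Z_{k-1}-z=(I+1+z)/(k-1)$ has mean $(-z+O(1/L))/(k-1)$ and absolute value $O(1/\sqrt{kL})$.

Let $F(z)=\cosh(\nu Lz)$, with $\nu\in(0,1]$. Since $\nu L|Z_{k-1}-z|=O(1)$, Taylor's formula gives
\[
\E[F(Z_{k-1})\mid X_k]-F(z)\leq\frac{\nu LF(z)}{k-1}\Big(-|z|\tanh(\nu L|z|)+\frac{C_3}L+C_3\nu\Big)
\]
for an absolute constant $C_3\geq1$. Take $\nu=\zeta/(16C_3)$. For large $L$, the expression in parentheses is at most one, and it is nonpositive when $|z|\geq\zeta/4$.

Put $\psi(z)=(1-F(z)/F(\zeta/2))_+$ and $\omega=2F(\zeta/4)/F(\zeta/2)\leq4e^{-\nu\zeta L/4}$. For $|z|\leq\zeta/4$ we have $\psi(z)\geq1-\omega/2\geq1/2$. Hence
\[
\E[\psi(Z_{k-1})\mid X_k]\geq\Big(1-\frac{2L\omega}k\Big)\psi(Z_k).
\]
This inequality is trivially true when $|Z_k|\geq\zeta/2$ as well. Since $|Z_T|\leq1/T\leq\zeta/4$, we get, for $c_1=\nu\zeta/8$ and large $L$,
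\[
\Pr(|Z_L|<\zeta/2)\geq\E\psi(Z_L)\geq(1-\omega)\prod_{k=L+1}^T\Big(1-\frac{2L\omega}k\Big)\geq T^{-5L\omega}\geq T^{-\exp(-c_1L)}.
\]
On this event, the depth $r$ of $X_L$ satisfies $0<g(r)<2L$, so $R-2L/5<r<R$ by \eqref{eq:Delta}. After the remaining $L-1$ steps, the walk is in the target.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first define $W(1)$. Give each edge a sign $\sigma\in\{-1,1\}$, and give the edge from a parent $i$ to a child $j$ the weight
\[
w\big(1+\sigma\zeta(x_j(0)-x_i(0))\big).
\]
Let $\epsilon_0=2w\zeta$. This edge contributes $\sigma\epsilon_0$ to $\E x_i(1)$ and $-\sigma\epsilon_0$ to $\E x_j(1)$. Every target vertex has a parent and two children. So if all edges of a funnel have sign $\sigma$, then $\E x_i(1)=\sigma\epsilon_0$ on its target.

Let $\pi$ be the row in Proposition~\ref{prop:funnel}, so that $x_o(T)=\sum_i\pi_ix_i(1)$ and $|\E x_o(T)-\sigma\epsilon_0|\leq2(1-q)$. The variables $x_i(1)$ and $x_j(1)$ are independent unless $i$ and $j$ are within distance two. Hence the variance of $x_o(T)$ is at most $10\max_i\pi_i$. The vector $\pi$ is constant on each depth, and each depth in the target has at least $2^L$ vertices. So $\max_i\pi_i\leq1-q+2^{-L}$. Since $1-q\leq e^{-c_1L}\log T$, we conclude that
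\begin{equation}\label{eq:bias}
\E(x_o(T)-\sigma\epsilon_0)^2\leq24e^{-c_1L}\log T.
\end{equation}

For parts a and b, take a single funnel followed by ones, use the sign $+1$ everywhere, and cut the tree at depth $T$. The funnel has length at most $L(2^{J+1}+4)\leq T$, and the walk makes only $T-1$ steps, so the cut changes nothing above. The number of vertices lies between $T$ and $(T+1)2^{L(J+4)}\leq T^{3L}$.

\begin{enumerate}[a.]
\item Every vertex of depth less than $T$ has $\E x_i(1)\geq0$, so $\E x_o(T)\geq\epsilon_0q$. Take $L=\max\{L_0,\lceil c_1^{-1}\log p\rceil\}=O(\log p)$. Then $q^p\geq1/T$, and for all large $J$,
\[
\frac1m\sum_i\E|x_i(T)|^p\geq\frac{(\epsilon_0q)^p}m\geq\epsilon_0^pT^{-1-3L}\geq(\delta T)^{-8L}.
\]

\item Given a large $m$, take $L=\lceil2c_1^{-1}\log\log m\rceil$ and $J=\lfloor(\log m)/(10L)\rfloor$. Then $T\leq e^{3J}$, so the tree has at most $e^{9JL}\leq m$ vertices. Attach a path to a vertex of depth $T$ to obtain exactly $m$ vertices. We have $T\geq4^J\geq m^{c_*/\log\log m}$ for a suitable $c_*>0$. By \eqref{eq:bias}, $x_o(T)\to\epsilon_0$ in probability as $m\to\infty$. The average opinion is preserved by the dynamics and has mean zero and variance $1/m$. The assertion follows with $\epsilon=\epsilon_0/2$.

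\item Concatenate the funnels with $J_n=2^n$ and $L_n=\lceil2n/c_1\rceil$ for $n\geq n_0$, where $n_0\geq3$ and $L_{n_0}\geq L_0$. Let $g_n,T_n,z_n$ refer to funnel $n$. If $n'<n$ and $g_{n'}(r)>0$, then
\[
g_n(r)\geq L_n4^{J_n}\geq400L_{n'}4^{J_{n'}}\geq2g_{n'}(r).
\]
So $|z_n(r,k)|$ and $|z_{n'}(r,k)|$ are never both at most $1/4$, and the weights can follow all the funnels at once. Give funnel $n$ the sign $(-1)^n$. Since $\log T_n=O(2^n)$, the bounds \eqref{eq:bias} are summable in $n$. Hence $x_o(T_n)-(-1)^n\epsilon_0\to0$ almost surely, and $x_o(k)$ does not converge.

Finally, let position $r$ lie in funnel $n>n_0$. Then $r\geq2^{2^{n-1}}$, and $O(n2^n)$ letters before position $r$ equal $2$. Therefore $v_o(r)\leq(r+1)e^{O(n2^n)}\leq r^{C_*\log\log r}$ for a suitable $C_*$.\qedhere
\end{enumerate}
\end{proof}

\section{Implications}\label{sec:imp}
\subsection{Gossiping, Random Confidence Levels and Scheduling}
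In the gossip model of Section~\ref{sec:mot}, each ordered pair of neighbors has conditional probability between $1/(2\kappa|E|)$ and $\kappa/(2|E|)$. The process is diffusive by alternative (iii), with $\gamma=1-h$, $B=1$, $\delta=l/(2\kappa|E|)$ and $\Lambda=\kappa^2h/l$. By Corollary~\ref{cor:time}, with high probability all agents are close to $\mu$ after $m^{O(1/\log\log m)}$ updates per edge, however the meeting probabilities react to the opinions.

In the model with random confidence levels, the rows are conditionally independent. The entry $\Wb_{ij}(k+1)$ is $\rho'/(2d)$ times the probability that a confidence level is at least $|x_i(k)-x_j(k)|$, which is symmetric in $i$ and $j$. The process is diffusive with $\gamma=1/2$, $B=1$, $\delta=\rho\rho'/(2d)$ and $\Lambda=1/\rho$. Both corollaries apply. In particular, the opinions converge to $\mu$ almost surely, at a polynomial rate, on every infinite connected subgraph of an integer lattice.

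The scheduling model is diffusive by alternative (i), with $\Lambda=1/\delta$. For fixed $\gamma,\delta,B$, with high probability the platform cannot keep any agent at a fixed distance from $\mu$ for more than $m^{O(1/\log\log m)}$ steps. By Theorem~\ref{thm:lower}, for suitable parameters and trees it can do so for $m^{\Omega(1/\log\log m)}$ steps, after looking at the opinions only once.

\subsection{The Role of the Assumptions}
For convergence alone, it is enough that $\Wb_{ij}\geq\alpha\Wb_{ji}$ for some $\alpha>0$ \cite{TL}. For learning, no $\alpha<1$ is enough. To see this, take a cycle with uniform $\pm1$ initial opinions and a small $\zeta>0$. For neighbors $i,j$, let
\[
W_{ij}(1)=\tfrac1{10}\big(1+\zeta(x_j(0)-x_i(0))\big),\qquad W_{ij}(k)=\tfrac1{10}\quad(k\geq2).
\]
All assumptions other than symmetry hold, and one can take $\alpha=(1-2\zeta)/(1+2\zeta)$. Yet $\E x_i(k)=2\zeta/5$ for all $i$ and all $k\geq1$, whatever the value of $m$.

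Now multiply $\zeta$ by a single fair random sign, drawn at time $1$ and shared by all agents. Then (A1) and (A2) hold, but $\E|x_i(k)|\geq2\zeta/5$ for all $k\geq1$. So (A3) cannot be dropped either.

\section{Conclusion}\label{sec:conc}
We studied diffusive endogenous averaging started from independent bounded opinions with a common mean. In the worst case over graphs and weights, the $p$th moment of the error decays with an exponent of order $\log p$, the normalized consensus time is $m^{\Theta(1/\log\log m)}$, and the critical volume growth for almost sure convergence is $r^{\Theta(\log\log r)}$.

Several questions remain. Our lower bounds use weights that vary with time, and we do not know whether a fixed function of the two opinions on a link can be equally slow. Our upper bounds require every link to remain in use, so they do not cover the Hegselmann-Krause model with a hard confidence bound. It would also be useful to allow new measurements to arrive while the agents average.

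\end{document}
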